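# On the Trade-off Between Size and Resolution of Nearest Neighbor Representations

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Kilic, Sima and Bruck measure a nearest neighbor representation of a Boolean function by its number of anchors and by its resolution, the number of bits in an anchor entry. We determine how these quantities trade against each other for every symmetric Boolean function, up to a constant factor in the resolution and logarithmic terms in the exponent of the size. In particular, we characterize the resolution at which a symmetric function has a small representation. For the two basic examples we find the exact threshold. With $r$-bit entries, PARITY has complexity $2^{\tilde\Theta(n/4^r)}$, which falls to $O(n)$ at $\frac12\log_2 n+O(1)$ bits. The indicator of a middle layer has complexity $2^{\Theta(n/64^r)}$, up to a factor $2^{O(r)}$, which falls to a constant at $\frac16\log_2 n$ bits. Thus a symmetric function with a three-anchor representation needs $2^{\Omega(n)}$ anchors at every constant resolution.

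## I. Introduction

In the associative model of computation of [5], a memory is a set of labeled vectors called *anchors*, and an input receives the label of the closest one. Such a memory has two costs: the number of anchors and the precision with which they are stored. We ask how much of the second can be saved by spending more of the first.

**Definition 1.** A *Nearest Neighbor (NN) representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of labeled anchors in $\mathbb R^n$ such that, for every input $X$, every anchor at minimum Euclidean distance from $X$ has label $f(X)$. Its *size* is the number of anchors.

**Definition 2.** Let $M=2^r$ and $\mathbb Q_M=\{a/b: a,b\in\mathbb Z,\ |a|<M,\ 0<b<M\}$. A representation has *resolution* at most $r$ if all its entries lie in $\mathbb Q_M$. The least size of such a representation of $f$ is $NN_r(f)$.

This is the resolution of [5], with the sign left uncounted as in [8]. The sign convention changes $r$ by at most one. Taking all inputs as anchors gives $NN_r(f)\le 2^n$.

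A function is *symmetric* if it depends only on the weight $|X|$, and we then also write $f(k)$ for its value at weight $k$. Its *intervals* are the maximal ranges of weights on which it is constant, and $I(f)$ is their number. We write $\mathrm{EXACT}_b$ for the indicator of $|X|=b$.

Earlier work describes the two ends of the trade-off. Hajnal, Liu and Turán [3] showed that PARITY needs $2^n$ Boolean anchors but only $n+1$ real ones. Anthony [1] determined the number of Boolean anchors needed for symmetric threshold functions and, asymptotically, for almost all symmetric functions. At the other end, Kilic, Sima and Bruck [5] represented every symmetric function with $I(f)$ anchors and resolution $O(\log n)$. They showed that constant resolution suffices when $I(f)=2$, and that $\mathrm{EXACT}_{\lfloor n/2\rfloor+1}$ needs resolution $\Omega(\log n)$ *if only three anchors are used*. They later showed that extra anchors reduce the resolution of several threshold functions [6].

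To our knowledge, it was open whether polynomially many anchors of constant resolution suffice for every symmetric function. Standard circuit and communication arguments do not decide this. By a theorem of DiCicco, Podolskii and Reichman [2], every symmetric function arises, by fixing and identifying variables, from a function with polynomially many Boolean anchors.

### A. The Trade-off for Symmetric Functions

The resolution turns out to be governed by intervals that are short and far from both ends.

**Definition 3.** An interval $[s,u]$ has *length* $u-s+1$ and *room* $\min\{s,n-u\}$. For $K\ge1$, let $R_f(K)$ be the largest room of an interval of $f$ of length at most $n/K$, or $0$ if there is none. Put
$$\Phi_f(K)=R_f(K)/K,$$
and let $\kappa(f)$ be the least integer $K\ge2$ with $\Phi_f(K)\le1$.

The function $\Phi_f$ is non-increasing. Throughout, $n\ge2$, and $c,C,r_0$ denote positive absolute constants.

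**Theorem 1.** *For every symmetric $f$ and every $r\ge r_0$,*
$$\Phi_f(2^{10r})-Cr\ \le\ \ln NN_r(f)\ \le\ C\,\Phi_f(2^{r/3})\ln^2n+C\ln n .$$

**Theorem 2.** *Let $f$ be symmetric and $\kappa=\kappa(f)$.*

- *There is a representation of $f$ with $O(\kappa^2)$ anchors and resolution $2\log_2\kappa+O(1)$.*
- *Every representation of $f$ with $m$ anchors has resolution at least $\frac16\log_2\kappa-O(\log\log(2m\kappa))$.*

Hence $\Theta(\log\kappa(f))$ bits are necessary and sufficient, unless the size is exponential in a power of $\kappa(f)$. Symmetric threshold functions have $\kappa=2$, and periodic functions with intervals of length $T$ have $\kappa=\Theta(n/T)$.

### B. Sharp Thresholds

**Theorem 3.** *For every $r\ge1$,*
$$c\,\frac n{64^r}-Cr\ \le\ \ln NN_r(\mathrm{EXACT}_{\lfloor n/2\rfloor+1})\ \le\ C\Big(\frac n{64^r}+1\Big),$$
$$\frac1{16}\cdot\frac n{4^r}\ \le\ \ln NN_r(\mathrm{PARITY})\ \le\ Cr\Big(\frac n{4^r}+1\Big).$$
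*The bounds for PARITY also hold for a $1-o(1)$ fraction of all symmetric functions, whenever $4^r\le n/(8\log_2n)$.*

| Function | Needs $2^{n^{\Omega(1)}}$ anchors for | Small representation |
|---|---|---|
| $\mathrm{EXACT}_{\lfloor n/2\rfloor+1}$ | $r\le(\frac16-\epsilon)\log_2n$ | $O(1)$ anchors for $r\ge\frac16\log_2n$ |
| PARITY, almost all symmetric $f$ | $r\le(\frac12-\epsilon)\log_2n$ | $O(n)$ anchors for $r\ge\frac12\log_2n+4$ |

Both examples have $\kappa=\Theta(n)$. Some constant-factor gap in Theorem 2 is therefore unavoidable, and its constant $\frac16$ is optimal.

### C. Contributions and Organization

- We give upper and lower bounds on the size at a given resolution for all symmetric functions.
- We remove the three-anchor restriction from the resolution lower bound of [5], and find the exact leading constant for polynomial size.
- We show that $(\frac12+o(1))\log_2n$ bits is the resolution needed for polynomial size, both in the worst case and for a typical symmetric function.

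Section II presents the constructions and Section III the lower bounds. Section IV combines them to prove Theorems 1–3. The remaining proofs are in the Appendix.

## II. Upper Bounds on the NN Complexity at a Given Resolution

**Theorem 4.** *For all $r\ge1$:*

1. *Every symmetric $f$ has $\ln NN_r(f)=O(r(n/4^r+1))$. If $r\ge\frac12\log_2n+4$, then $NN_r(f)\le256(n+1)$.*
2. *For every $b$, $\ln NN_r(\mathrm{EXACT}_b)=O(n/64^r+1)$.*

Two anchors that differ by a multiple of the all-one vector $\mathbf 1$ compare $|X|$ with a threshold. At low resolution, this threshold may be in the wrong place. An extra dimension could add a constant to each squared distance and so move the threshold, as in [2]. We have no extra dimension, so we reserve $z$ input coordinates and enumerate their values.

**Lemma 1.** *Let $M\ge16$, $D=M/4$ and $8\le z<n$. Let $c_0,\dots,c_k\in\mathbb Q_M^{n-z}$ satisfy $c_i-c_{i-1}=\lambda_i\mathbf 1$, where $\lambda_i\ge D^{-2}$ and $\sum_i\lambda_i\le\frac12$. Let $b_1<\dots<b_k$ be integers, and put $\gamma_i=2b_i-1-\mathbf 1\cdot(c_{i-1}+c_i)$. Suppose that*
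$$z+\sum_i\lambda_i|\gamma_i|\le(z-7)D^2. \tag{1}$$
*Then there are $(k+1)2^z$ anchors in $\mathbb Q_M^n$, each carrying an integer tag, such that every anchor nearest to $X$ has tag $|\{i:b_i\le|X|\}|$.*

The exponent in part 2 of Theorem 4 comes from (1). Three anchors spaced about $M^{-2}$ apart need a correction of order $n/M^4$, and each reserved coordinate supplies a correction of order $M^2$.

The next construction adapts to the intervals of $f$.

**Theorem 5.** *For every symmetric $f$ and integer $K\ge2$, there is a representation with resolution $2\log_2K+O(1)$ and size $\exp(O(\Phi_f(K)\ln^2n+\ln n))$. If $\Phi_f(K)\le1$, the size can be taken to be $O(K^2)$.*

The long intervals need only $O(K)$ anchors. The short ones lie near the two ends, where we count the weight exactly.

**Definition 4.** An *$(R,A)$-counter* is a finite family $\mathcal G$ of tagged affine functions $g(X)=\alpha\cdot X+\beta$ with integer coefficients, $|\alpha_j|\le A$ and $|\beta|\le An$, whose maximum $G$ has these properties:

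1. $G(X)>0$ for $|X|<R$, and $G(X)<0$ for $|X|>2R$.
2. If $|X|\le2R$, then every $g$ with $g(X)=G(X)$ has tag $|X|$.

**Lemma 2.** *Let $D=10^4K^2\le n$ and $R=R_f(K)\le n/100$. Let $\mathcal G$ be an $(R,A)$-counter with $1\le A\le D/100$, and put $z=\lceil16nA/D\rceil$. Let $\mathcal Z$ be a family of $z$-subsets of a fixed set of $\lfloor n/2\rfloor$ coordinates, such that every $X$ with $|X|\le2R$ vanishes on some member of $\mathcal Z$. Then $f$ has a representation of size at most $2K+2|\mathcal G||\mathcal Z|$ with entries in $\frac1D\mathbb Z\cap[-4,4]$.*

## III. Lower Bounds on the NN Complexity at a Given Resolution

The *score* of an anchor $a$ is $S_a(X)=a\cdot X-\frac12\|a\|^2$. The nearest anchors are those of maximum score. For each $X$ we fix one of them and call it $a(X)$. Put $\delta=M^{-2}$ and $\langle v\rangle=\max\{1,|v|\}$.

**Proposition 1.**

1. *Distinct $v,v'\in\mathbb Q_M$ satisfy $|v-v'|\ge\delta\langle v\rangle\langle v'\rangle$.*
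2. *For all inputs $X,Y$, $(a(Y)-a(X))\cdot(Y-X)\ge0$. If $Y$ is obtained from $X$ by raising coordinate $j$ and $f(X)\ne f(Y)$, then $a_j(Y)\ge a_j(X)+\delta$.*

Part 2 is a quantitative form of [5, Proposition 2]. When every interval is short, counting the available entries already gives an exponential bound.

**Theorem 6.** *If every interval of $f$ has length at most $n/(4M^2)$, then $NN_r(f)\ge e^{n/(16M^2)}$.*

Our main lower bound needs only one short interval.

**Theorem 7.** *Suppose that $f$ has an interval of length $L\le n/(10M^2)$ and room at least $R\ge1$, and a representation with $m$ anchors in $\mathbb Q_M^n$. Put $\ell=\ln(mMR)$ and $\Lambda=\min\{L,\ell,M^3\}$. Then*
$$R\le C\ell\,(M^6+M^3\Lambda^2).$$

To see the idea, write $\bar a$ for the mean entry of $a$. Suppose that the transition at weight $k$ is made by two anchors $p$ and $q=p+\mu\mathbf 1$ with $\mu\ge\delta$. They are mirror images in a hyperplane close to $|X|=k$, so
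$$\bar p\approx k/n-\mu/2,\qquad \bar q\approx k/n+\mu/2 .$$
The mean entry is thus above $k/n$ just after a transition and below $k/n$ just before one. Across a short interval it would have to decrease, against Proposition 1.

With many anchors, a transition need not be made by such a pair. We therefore put random prices on the coordinates, in the spirit of the isolation lemma [7], and maximize the score minus the price. Near the maximizer we find a subcube on which every nearest anchor is a copy or a mirror image of one fixed anchor, apart from $O(\ell)$ coordinates. The argument above can then be carried out on this subcube.

## IV. The Resolution of Small NN Representations

Theorem 7 gives $\ell\ge cR/M^9$ in general and $\ell\ge cR/M^6$ when $L=1$. Since $\ln m=\ell-\ln M-\ln R$ and $\ln y\le y/2$ for all $y>0$, it follows, with new constants, that
$$\ln m\ge cR/M^9-Cr,\qquad\text{and}\qquad \ln m\ge cR/M^6-Cr\ \text{ if }L=1. \tag{2}$$

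*Proof of Theorem 1.* For the upper bound, use Theorem 5 with $K=\lceil2^{r/3}\rceil$. Its resolution is at most $r$ when $r_0$ is large. The lower bound is trivial if $R_f(M^{10})=0$. Otherwise apply (2) with $R=R_f(M^{10})$, taking $r_0$ so large that $M^{10}\ge10M^2$ and $cM\ge1$. ∎

*Proof of Theorem 2.* The first statement is Theorem 5 with $K=\kappa$. The second is immediate if $\kappa\le10M^2$. Otherwise, minimality of $\kappa$ gives $R_f(\kappa-1)\ge\kappa$, so Theorem 7 applies with $R=\kappa$. As $\Lambda\le\ell\le\ln(m\kappa^2)$, it gives $\kappa=O(M^6\ln^3(m\kappa^2))$. Take logarithms. ∎

*Proof of Theorem 3.* The upper bounds are Theorem 4. The lower bound for EXACT is (2) when $n\ge10M^2$, and is trivial otherwise. The lower bound for PARITY is Theorem 6 when $n\ge4M^2$, and otherwise follows from $NN_r\ge2$. Finally, a uniformly random symmetric function has an interval longer than $2\log_2n$ with probability $O(1/n)$. Theorem 6 applies to all the remaining functions. ∎

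## V. Concluding Remarks

The resolution needed by a symmetric function is determined by its short intervals and their distance from the ends. Below that resolution, extra anchors compensate only at exponential cost. For $\mathrm{EXACT}_{\lfloor n/2\rfloor+1}$, a window of $O(\log\log n)$ bits separates constant size from superpolynomial size.

A factor $r$ remains in the exponent for PARITY. We also do not know the exact leading constant in Theorem 2 for each symmetric function. The conjecture of [5] that $I(f)$ anchors are necessary at unrestricted resolution is not addressed here.

## Appendix

### A. Proofs for Section II

**Proof of Lemma 1.** Let $\pi\in[0,(z-7)D^2]$. We choose $\xi_1,\dots,\xi_z\ge0$ with
$$\pi-D^{-2}<\sum_j\xi_j^2\le\pi .$$
First take at most $z-8$ copies of $D$, leaving a remainder of at most $D^2$. By Lagrange's four-square theorem, four integers account for its integer part. Four multiples of $1/D$ account for its fractional part, rounded down to a multiple of $D^{-2}$. The other $\xi_j$ are zero.

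For $y\in\{0,1\}^z$, let $g(y,\pi)\in\mathbb Q_M^z$ have entry $-\xi_j$ where $y_j=0$ and $1+\xi_j$ where $y_j=1$. With $d_H$ denoting Hamming distance, every $y'\in\{0,1\}^z$ satisfies
$$\|y'-g(y,\pi)\|^2>\pi-D^{-2}+d_H(y,y'),\qquad\text{while}\qquad\|y-g(y,\pi)\|^2\le\pi. \tag{3}$$

Define $\pi_i(y)=\pi^*+\sum_{h\le i}\lambda_h(\gamma_h-2|y|)$. By (1), we can choose $\pi^*$ so that all these numbers lie in $[0,(z-7)D^2]$. Also $|\pi_i(y)-\pi_i(y')|\le d_H(y,y')$. The anchors are $(c_i,g(y,\pi_i(y)))$, with tag $i$.

For an input $X=(x,y')$, put $F_i=\|x-c_i\|^2+\pi_i(y')$. Then
$$F_i-F_{i-1}=\lambda_i(2b_i-1-2|X|).$$
So $F_i$ is minimized at $i^*=|\{i:b_i\le|X|\}|$, with margin at least $D^{-2}$. By (3), some anchor with tag $i^*$ has squared distance at most $F_{i^*}$. Every anchor with tag $i\ne i^*$ has squared distance greater than $F_i-D^{-2}\ge F_{i^*}$. ∎

**Proof of Theorem 4.** For $M<16$, the bound $2^n$ suffices. Otherwise let $D=M/4$ and $k_0=D^2/8$. Since $\sum_{p\text{ prime}}p^{-2}<\frac12$, more than half of the pairs in $\{1,\dots,D\}^2$ are coprime. By the symmetries $v\mapsto1/v$ and $v\mapsto1-v$, there are fractions $v_0<\dots<v_{k_0}$ in $[0,\frac12]$ with denominators at most $D$. They are at least $D^{-2}$ apart.

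*Part 1.* Split the coordinates into $\lceil n/k_0\rceil$ blocks of size at most $k_0$. On a block of size $k\le8$, use all Boolean vectors, tagged by weight. On a block of size $k>8$, use Lemma 1 with $z=8$, $c_i=v_i\mathbf 1$ and $b_i=i$. Here $|\gamma_i|\le2k$, so (1) follows from $8+k\le D^2$.

In either case we get at most $256(k+1)$ vectors, and the nearest ones are tagged by the weight of the block. Take the Cartesian product over the blocks, and label each anchor by the value of $f$ at the sum of its tags. Squared distances add over blocks, so this represents $f$. If $r\ge\frac12\log_2n+4$, there is only one block.

*Part 2.* By pigeonhole, three consecutive fractions $v<v'<v''$ among the $v_i$ satisfy $v''-v\le8/D^2$. Let $z=9+\lceil128n/D^6\rceil$. If $z\ge n$, use the bound $2^n$.

Otherwise choose $\sigma\in\{-1,0,1\}^{n-z}$ so that $\mathbf 1\cdot(\sigma+v'\mathbf 1)$ is within $z+1$ of $b$. Take $c_0,c_1,c_2$ to be $\sigma+v\mathbf 1$, $\sigma+v'\mathbf 1$, $\sigma+v''\mathbf 1$, and take $b_1=b$, $b_2=b+1$. Then $|\gamma_i|\le2z+3+8n/D^2$. The left side of (1) is at most $2z+2+64n/D^4\le(z-7)D^2$. Lemma 1 gives $3\cdot2^z$ anchors, and we give label $1$ exactly to those with tag $1$. ∎

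**Proof of Lemma 2.** *Main anchors.* Call $b$ a *central transition* if $f(b-1)\ne f(b)$ and $R<b\le n-R$. Two consecutive central transitions enclose an interval of room greater than $R$, so they are more than $n/K$ apart. There are therefore at most $K$ of them.

Let $P$ be the fixed set of $\lfloor n/2\rfloor$ coordinates and $P'$ a disjoint set of the same size. Let $\sigma$ equal $2$ on $P$, $-2$ on $P'$ and $0$ elsewhere. For each central transition put $\rho_b=(b-\frac12)/n$. Since $D$ is even, there is $c_b\in(\frac1D\mathbb Z)^n$ with
$$\mathbf 1\cdot c_b=b-\tfrac12,\qquad\|c_b-\sigma-\rho_b\mathbf 1\|_\infty\le1/D.$$
The main anchors are $c_b-\mathbf 1/D$, labeled $f(b-1)$, and $c_b+\mathbf 1/D$, labeled $f(b)$. The second is closer to $X$ when $|X|\ge b$, and the first is closer otherwise. If there is no central transition, we use the single main anchor $\sigma+\frac12\mathbf 1$, labeled $f(R)$.

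Up to a term depending only on $X$, the squared distance from $X$ to either anchor of the pair is $n(\rho_b-|X|/n)^2$, with error at most $16n/D$. Since $n/K^2>32n/D$, a nearest main anchor belongs to the closest central transition on one of the two sides of $|X|$. It thus has the correct label when $R\le|X|\le n-R$. For $|X|\le R$ it is always the same anchor $a^0$. All entries of $a^0$ have absolute value at most $3.1$, and those on $P$ lie in $[1.9,3.1]$.

*Lower anchors.* For $g(X)=\alpha\cdot X+\beta$ in $\mathcal G$ and $Z\in\mathcal Z$, define an anchor $a$ by $a_j=a^0_j+\alpha_j/D$ for $j\notin Z$. We choose its entries on $Z$ from $\frac1D\mathbb Z\cap[-4,0]$ so that
$$\|a\|^2=\|a^0\|^2-2\beta/D.$$
The required value of $\sum_{j\in Z}a_j^2$ is a multiple of $D^{-2}$. It differs from $\sum_{j\in Z}(a_j^0)^2$ by at most $9nA/D\le z$, so it lies in $[0,11z]$. We reach it with at most $11z/16$ entries equal to $-4$ and four more from the four-square theorem. This is possible because $z\ge16$.

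Label $a$ by the value of $f$ at the tag of $g$. By construction,
$$S_a(X)\le S_{a^0}(X)+g(X)/D,$$
with equality if $X$ vanishes on $Z$. We construct *upper anchors* in the same way, after the reflection $X\mapsto\mathbf 1-X$, $a\mapsto\mathbf 1-a$, using $P'$ in place of $P$.

*Correctness.* If a lower anchor is nearest to $X$, then $G(X)\ge0$, so $|X|\le2R$. For every $X$ with $|X|\le2R$, some lower anchor has score $S_{a^0}(X)+G(X)/D$. A nearest lower anchor must therefore have $g(X)=G(X)$, so its label is correct. The same holds for upper anchors.

If $|X|<R$, then $G(X)>0$ and no main anchor is nearest. The same holds for $|X|>n-R$. In the remaining range, a nearest main anchor has the correct label. Coinciding anchors with different labels are never nearest and can be discarded. ∎

**Proof of Theorem 5.** Let $D=10^4K^2$ and $R=R_f(K)$. If $n<D$, use the $n+1$ anchors $(i/n)\mathbf 1$ of [3]. So assume $n\ge D$. If $R>n/100$, then $R>K$, and Theorem 4 with $r=\lceil2\log_2K\rceil$ gives the claimed bound. If $R=0$, the main anchors above suffice. In the remaining cases we apply Lemma 2.

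*Case 1: $1\le R\le K$.* The functions
$$2i|X|-i^2+8R(R-|X|),\qquad 0\le i\le2R,$$
with tags $i$, form an $(R,8R)$-counter. Since $(2R+1)z\le n/4$, we can take $\mathcal Z$ to consist of $2R+1$ disjoint sets. The size is $O(K^2)$.

*Case 2: $R>K$.* For any $1\le A\le D/100$, we have $z\le n/4$. A random $z$-subset of $P$ avoids a given set of at most $2R$ coordinates with probability at least
$$\Big(1-\frac z{|P|-2R}\Big)^{2R}=e^{-O(RA/D)}.$$
A union bound over inputs gives a family with $|\mathcal Z|=O(n)\,e^{O(RA/D)}$.

Let $h=\lceil\log_2n\rceil$. If $K<h$, use the $(R,2)$-counter consisting of the functions $1-2d_H(X,Y)$ with $|Y|\le2R$, tagged by $|Y|$. The size is $\exp(O(R\ln n))$, as required.

If $K\ge h$, arrange the coordinates as the leaves of a binary tree of depth $h$. For a node $v$ with children $v',v''$, let $s_v$ be the number of ones of $X$ below $v$, and define
$$F_v(X)=\max\Big\{\max_{0\le i\le2K}(2is_v-i^2),\ \ F_{v'}(X)+F_{v''}(X)+8K(s_v-K)\Big\}.$$
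Call the two options *stopping* and *splitting*. A leaf can only stop. All $F_v$ are non-negative.

If $s_v>2K$, splitting is strictly better, because $4Ks_v<8K(s_v-K)$. If $s_v<K$, induction gives $F_v=s_v^2$, and stopping is strictly better. In particular, every optimal stop uses $i=s_v$.

The function at the root is a maximum of affine pieces, one for each way of making these choices. Tag a piece by the sum of its values $i$. Every piece that is optimal at $X$ then has tag $|X|$, and it has at most $h|X|/K$ splits. Keep only the pieces that are optimal at some $X$ with $|X|\le2R$. There are at most $(CK)^{2Rh/K+1}$ of them.

Their variable coefficients lie in $[0,A_0]$, where $A_0=8K(h+1)$. Their constant terms lie in $[-2A_0R,0]$, since each piece is non-negative where it is optimal. Adding $2A_0(R-|X|)$ to each piece therefore gives an $(R,2A_0)$-counter, and $2A_0\le D/100$. The logarithm of the resulting size is $O((R/K)\ln^2n+\ln n)$. ∎

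### B. Proofs for Section III

**Proof of Proposition 1.** If $v=a/b$ as in Definition 2, then $b\langle v\rangle<M$. Distinct fractions with denominators $b,b'$ differ by at least $1/(bb')$, which gives part 1.

For part 2, add the inequalities $S_{a(X)}(X)\ge S_{a(Y)}(X)$ and $S_{a(Y)}(Y)\ge S_{a(X)}(Y)$. They are strict when the labels differ, and part 1 then gives the gap $\delta$. ∎

**Proof of Theorem 6.** Let $L$ be the largest interval length. Choose $\theta$ uniformly from $\mathbb Q_M^n$. Since $|\mathbb Q_M|\le2M^2$, a fixed anchor agrees with $\theta$ in at least $n/(2M^2)\ge2L$ coordinates on average. By Chernoff's bound, it agrees in fewer than $L$ with probability at most $e^{-n/(16M^2)}$.

If there are fewer than $e^{n/(16M^2)}$ anchors, some $\theta$ agrees with each of them in at least $L$ coordinates. Choose a pair $(a,X)$ maximizing $S_a(X)-\theta\cdot X$. Changing $X$ where $a_j=\theta_j$ preserves this value. Hence $a$ is a nearest anchor throughout an $L$-dimensional subcube. Then $f$ is constant on $L+1$ consecutive weights, a contradiction. ∎

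The rest of the Appendix proves Theorem 7. Let the interval be $[s,u]$, and suppose that
$$R>B\ell\,(M^6+M^3\Lambda^2)$$
for a large constant $B$. Below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $B$, and $o(1)$ denotes a quantity that tends to zero uniformly as $B\to\infty$. Put
$$T=\lfloor R/4\rfloor,\qquad t=\Big\lfloor\sqrt{T\ell/(64M^3)}\Big\rfloor,\qquad\beta=\frac{\delta\ell}{2t}.$$
Our assumption gives
$$\ell/R=o(\delta^3),\qquad\ell\Lambda=o(t),\qquad\beta=o(\delta),\qquad1/\ell=o(1). \tag{4}$$

#### 1) Random prices

We identify inputs with subsets of $[n]=\{1,\dots,n\}$. Order the coordinates uniformly at random. Let $J$ consist of the first $2T$. For $k\in\{s,u\}$, let $H_k$ consist of the next $k-T$.

Independently, each $j\in J$ is declared *wide* with probability $\frac12$ and receives a price $\theta_j$. The price is uniform on $[-4M,4M]$ if $j$ is wide, and standard Cauchy otherwise. Its density is at most $1$. It is also at least $1/(16M)$ on $[-4M,4M]$, and at least $1/(2\pi(1+v^2))$ at every $v$.

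Let $\Gamma=e^{-10\ell}\mathbb Z\cap[-M,M]$, so that $|\Gamma|\le e^{12\ell}$. For an anchor $a$ and $\tau\in\Gamma$, define the *window*
$$N(a,\tau)=\{j\in J:\ j\text{ is wide and }|a_j-\theta_j-\tau|\le\beta\}.$$

A *comparison* consists of anchors $p,q$, numbers $\tau,\tau'\in\Gamma$ with difference $\mu=\tau'-\tau$, and a scale $\lambda\in\{\delta,\max(\delta,|\mu|)\}$. For each comparison define
$$\varepsilon_j=q_j-p_j-\mu,\qquad E=\{j\in[n]:|\varepsilon_j|>\lambda/10\}.$$
Let $I_j\subseteq[-2M,2M]$ be the interval with endpoints $p_j-\tau$ and $q_j-\tau'$. It has length $|\varepsilon_j|$. Put
$$y_j(v)=\min\{\lambda,\operatorname{dist}(v,\mathbb R\setminus I_j)\},$$
and let $\hat y_j$ be the expectation of $y_j$ at a random price.

**Lemma 3.** *With probability $1-o(M^{-3})$, the following hold for all anchors $a$, all comparisons and all windows.*

*(a) Some $\tau_a\in\Gamma$ strictly separates the $T$ largest numbers $a_j-\theta_j$, $j\in J$, from the other $T$. Moreover, $|\tau_a|\le W+1$ whenever $|a_j|\le W$ for at least $0.95n$ indices.*

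*(b) The mean of $a$ on $H_u$ and its mean on $[n]\setminus(J\cup H_s)$ are within $\delta/20$ of $\bar a$.*

*(c) $\frac Rn\sum_{j=1}^n\hat y_j=O\big(\sum_{j\in J}y_j(\theta_j)+\lambda\ell\big)$.*

*(d) The window $N(a,\tau)$ has at least $t$ elements with $a_j-\theta_j>\tau$ and at least $t$ with $a_j-\theta_j<\tau$.*

*(e) The set $E$ meets each window in $O\big(\frac{R\beta|E|}{nM}+\ell\big)$ elements.*

*Proof.* For non-negative numbers $\gamma_j$, Maclaurin's inequality gives $\mathbb E\prod_{j\in J}\gamma_j\le(\frac1n\sum_j\gamma_j)^{2T}$. Thus the exponential moment bounds for independent samples apply to sums over $J$ of functions of a coordinate and its price, as in [4]. In particular, if such a sum $Y$ has terms in $[0,\lambda]$, then
$$\tfrac12\mathbb EY-50\lambda\ell\le Y\le2\mathbb EY+50\lambda\ell \tag{5}$$
except with probability $2e^{-50\ell}$.

Statements (c), (d) and (e) involve $O(m^3|\Gamma|^3)=O(e^{39\ell})$ sums, and each follows from (5). For (d) and (e) the terms are indicators. In (d), each count has expectation $T\beta/(8M)\ge4t$, and $\ell=o(t)$.

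Both sets in (b) are uniformly random and have size at least $R/2$. By Hoeffding's inequality, (b) fails with probability at most $4me^{-\Omega(R/M^6)}$.

For (a), the probability that two of the numbers $a_j-\theta_j$ are within $2e^{-10\ell}$ of each other, for some anchor $a$, is $O(mR^2e^{-10\ell})$. Next let $W\le M-1$ be the least admissible bound for $a$. A price is below $-1$ with probability at most $3/8$. So a random coordinate has $a_j-\theta_j>W+1$ with probability at most $0.05+3/8<\frac12$, and likewise $a_j-\theta_j<-W-1$. Except with probability $2e^{-\Omega(R)}$, the two middle values therefore lie in $[-W-1,W+1]$. When they are more than $2e^{-10\ell}$ apart, a point of $\Gamma$ lies strictly between them.

The total failure probability is $O(e^{-4\ell})=o(M^{-3})$. ∎

Call an outcome *good* if it satisfies Lemma 3. For a level $k\in\{s,u\}$ and $w\subseteq J$, put
$$V_a(w)=S_a(w\cup H_k)-\sum_{j\in w}\theta_j,\qquad V_a^k=\max_{|w|=T}V_a(w),\qquad G_k=\max_aV_a^k.$$
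On a good outcome, let $w_a=\{j\in J:a_j-\theta_j>\tau_a\}$, and define the *regret*
$$\operatorname{reg}_a(w)=\sum_{j\in w\triangle w_a}|a_j-\theta_j-\tau_a|.$$
Changing $w_a$ one coordinate at a time gives
$$V_a(w)=V_a^k+\tau_a(|w|-T)-\operatorname{reg}_a(w). \tag{6}$$

#### 2) Copies and mirrors

**Lemma 4.** *Fix a good outcome and $k\in\{s,u\}$. Let an anchor $p$ and a set $w\subseteq J$ satisfy*
$$V_p^k\ge G_k-2\delta\ell,\qquad\operatorname{reg}_p(w)\le3\delta\ell,\qquad\big||w|-T\big|\le13\ell.$$
*Put $q=a(w\cup H_k)$ and $\mu=\tau_q-\tau_p$. There is a set $E\subseteq[n]$, meeting each window in $O(\ell)$ elements, such that one of the following holds.*

- ***Copy:*** *$q_j=p_j$ for all $j\notin E$.*
- ***Mirror:*** *$|\mu|\ge\delta/2$, the difference $q_j-p_j$ is nonzero and has the sign of $\mu$ for all $j\notin E$, and*
$$\bar p=k/n-(\tfrac12+o(1))\mu,\qquad\bar q=k/n+(\tfrac12+o(1))\mu.$$

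*If $|w|=T$, we may also require $|q_j-p_j-\mu|\le\delta/10$ for all $j\notin E$.*

*Proof.* Let $X=w\cup H_k$. Use the comparison $(p,q,\tau_p,\tau_q)$ at scale $\lambda=\max(\delta,|\mu|)$. By (6),
$$0\le S_q(X)-S_p(X)\le5\delta\ell+\mu(|w|-T)-\operatorname{reg}_q(w). \tag{7}$$
Hence both the score difference and $\operatorname{reg}_q(w)$ are $O(\lambda\ell)$.

If $y_j(\theta_j)>0$, then $j$ belongs to exactly one of $w_p,w_q$. It therefore contributes at least $y_j(\theta_j)$ to $\operatorname{reg}_p(w)+\operatorname{reg}_q(w)$. Lemma 3(c) gives
$$\sum_{j=1}^n\hat y_j=O(n\lambda\ell/R). \tag{8}$$
For $j\in E$, the function $y_j$ is at least $\lambda/40$ on the middle half of $I_j$. So $\hat y_j=\Omega(\lambda|\varepsilon_j|/M)$, and
$$\sum_{j\in E}|\varepsilon_j|=O(nM\ell/R),\qquad|E|=O\big(nM\ell/(R\lambda)\big)=o(n). \tag{9}$$
By Lemma 3(e) and $\beta\le\lambda$, the set $E$ meets each window in $O(\ell)$ elements.

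If $|\mu|<\delta/2$, then $|q_j-p_j|<\delta$ outside $E$. By Proposition 1, $q$ is a copy.

Now let $|\mu|\ge\delta/2$, so that $\lambda\le2|\mu|$. For $j\notin E$, the difference $q_j-p_j$ has the sign of $\mu$ and satisfies $0<|q_j-p_j|\le1.1\lambda$. Proposition 1 gives $\langle p_j\rangle\langle q_j\rangle\le1.1M^2\lambda$. Since $\lambda\le2M\le M^2$, it follows that
$$|p_j|,|q_j|\le W:=3M\sqrt\lambda\qquad(j\notin E).$$
Note that $W\ge\max(3,\lambda)$. By (9) and Lemma 3(a), $|\tau_p|,|\tau_q|\le W+1$. Hence $I_j\subseteq[-3W,3W]$ for $j\notin E$, and the Cauchy part of the density gives $\hat y_j=\Omega(\varepsilon_j^2/W^2)$.

Using (8) with the Cauchy–Schwarz inequality, then (9) and (4), we obtain
$$W\sum_{j\notin E}|\varepsilon_j|+M\sum_{j\in E}|\varepsilon_j|
=O\big(nW^2\sqrt{\lambda\ell/R}+nM^2\ell/R\big)=o(n\lambda^2). \tag{10}$$
The Euclidean form of the scores gives
$$S_q(X)-S_p(X)=\mu\Big(|X|-n\,\frac{\bar p+\bar q}2\Big)+\sum_j\varepsilon_j\Big(x_j-\frac{p_j+q_j}2\Big).$$
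The last sum is $o(n\lambda^2)$ by (10). The left side and $\mu(|X|-k)$ are both $O(\lambda\ell)=o(n\lambda^2)$. Thus $(\bar p+\bar q)/2=k/n+o(|\mu|)$. Also, (9), (10) and $\lambda\le W$ give $\sum_j|\varepsilon_j|=o(n\lambda)$, so $\bar q-\bar p=(1+o(1))\mu$. Hence $q$ is a mirror.

Finally, if $|w|=T$, then (7) gives $\operatorname{reg}_q(w)\le5\delta\ell$. The derivations of (8), (9) and the window bound then also work at scale $\delta$. We may replace $E$ by the larger set belonging to that scale. ∎

#### 3) Anchors next to a transition

Call an anchor $p$ *near-optimal at $k$* if $V_p^k\ge G_k-\delta\ell$. For such an anchor, use Lemma 3(d) to choose $N\subseteq N(p,\tau_p)$ with $t$ elements in $w_p$ and $t$ outside it. Let
$$\mathcal Q_k(p)=\{w\cup H_k:\ w\triangle w_p\subseteq N\}.$$
This is a $2t$-dimensional subcube whose middle layer has weight $k$. Throughout it, $\operatorname{reg}_p(w)\le2t\beta=\delta\ell$.

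Call an anchor $a$ *high* if $\bar a\ge s/n+\delta/5$, and *low* if $\bar a\le u/n-\delta/5$.

**Lemma 5.** *Fix a good outcome. If $p$ is near-optimal at $s$, then $a(X)$ is high for all but an $O(\ell/t)$ fraction of the middle layer of $\mathcal Q_s(p)$. Moreover, some high anchor is near-optimal at $s$. The same statements hold with $u$ and "low" in place of $s$ and "high".*

*Proof.* Let $X=w\cup H_s$ lie in the middle layer, and let $q=a(X)$. By (6),
$$V_q^s-\operatorname{reg}_q(w)\ge V_p^s-\delta\ell. \tag{11}$$
In particular, $V_q^s\ge G_s-2\delta\ell$ and $\operatorname{reg}_q(w)\le2\delta\ell$. Let $E_X$ and $\mu_X$ be given by Lemma 4 for $p$ and $w$, including its last assertion.

Call a pair $(X,j)$ *regular* if $a(X)$ is not high and $j\in(X\cap N)\setminus E_X$. Every $X$ for which $a(X)$ is not high belongs to at least $t/2$ regular pairs.

Consider a regular pair, and put $X'=X\setminus\{j\}$ and $q'=a(X')$. We have $|q_j-\theta_j-\tau_q|\le\beta+\delta/10$, so $\operatorname{reg}_q(w\setminus\{j\})\le3\delta\ell$. Lemma 4 therefore applies to $q$ and $w\setminus\{j\}$. If $q'$ were a mirror of $q$ with negative shift, then $q$ would be high. So $q'$ is a copy or a mirror with positive shift, and
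$$q'_i\ge q_i\ge p_i+\mu_X-\delta/10\quad\text{for all but }O(\ell)\text{ indices }i\in N. \tag{12}$$
On the other hand, $f(X')\ne f(X)$, so Proposition 1 gives
$$q'_j\le q_j-\delta\le p_j+\mu_X-9\delta/10. \tag{13}$$

Now fix $X'$. Among the regular pairs leading to $X'$, choose one with the largest $\mu_X$. By (13), the coordinate of every regular pair leading to $X'$ is an exception to (12) for the chosen pair. So only $O(\ell)$ regular pairs lead to $X'$. There are $\binom{2t}{t-1}\le\binom{2t}t$ choices of $X'$, which proves the first statement.

For the second, start from an anchor $p$ with $V_p^s=G_s$. Since $\ell=o(t)$, some $X$ in the middle layer has $a(X)$ high. By (11), this anchor is near-optimal.

At level $u$, add a coordinate instead of removing one. The inequalities in (12) and (13) are reversed, along with the signs of their $\delta$ terms, and we choose the smallest $\mu_X$. ∎

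#### 4) Proof of Theorem 7

*Step 1: $L\le13\ell$.* For every outcome, let $p$ have the largest mean among the anchors near-optimal at $s$. Let $q$ have the smallest mean among those near-optimal at $u$. Break ties by a fixed order. Put $U=H_u\setminus H_s$, so that $|U|=L-1$ and $V_a^u=V_a^s+\sum_{j\in U}a_j$. Near-optimality gives
$$\sum_{j\in U}(p_j-q_j)\le2\delta\ell. \tag{14}$$

The anchor $p$ is determined by $(J,\theta,H_s)$. Given these, $U$ is a uniform $(L-1)$-subset of $[n]\setminus(J\cup H_s)$. Similarly, $q$ is determined by $(J,\theta,H_u)$, and given these, $U$ is a uniform $(L-1)$-subset of $H_u$.

On good outcomes, $p$ is high and $q$ is low by Lemma 5. The other outcomes have probability $o(M^{-3})$, so they affect an expected mean entry by $o(\delta)$. By Lemma 3(b) and $(u-s)/n\le\delta/10$, the left side of (14) has expectation at least
$$(L-1)\Big(\frac{2\delta}5-\frac\delta{10}-\frac\delta{10}-o(\delta)\Big)\ge\frac{(L-1)\delta}6.$$
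Hence $L\le12\ell+1\le13\ell$. With (4), this gives
$$\ell\min\{L,M^3\}=o(t). \tag{15}$$

*Step 2: a random chain across the interval.* Fix a good outcome and a high anchor $p$ that is near-optimal at $s$. By Step 1, Lemma 4 applies to $p$ and every $X\in\mathcal Q_s(p)$ with $s\le|X|\le u+1$. Since $p$ is high, every mirror of $p$ has negative shift and is not high. So each such $X$ has a set $E_X\subseteq N$ of size $O(\ell)$ such that, for $j\in N\setminus E_X$,
$$a_j(X)=p_j\ \text{ if }a(X)\text{ is a copy},\qquad a_j(X)\le p_j-\delta\ \text{ if }a(X)\text{ is a mirror}. \tag{16}$$

Take a uniformly random chain $X_s\subset X_{s+1}\subset\dots\subset X_{u+1}$ in $\mathcal Q_s(p)$, where $|X_i|=i$. Call a step *exceptional* if the added coordinate lies in $E_X$ for one of its two endpoints $X$. Given either endpoint, this coordinate is uniform among at least $t/2$ possibilities. Each step is therefore exceptional with probability $O(\ell/t)$.

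By Lemma 5, $a(X_s)$ is a copy with probability $1-O(\ell/t)$. The last step changes the value of $f$, so it strictly increases the corresponding anchor entry. By (16), this step is exceptional whenever $a(X_u)$ is a copy. Thus $a(X_u)$ is a mirror with probability $1-O(\ell/t)$.

With probability $1-o(1)$, the chain therefore contains a step from a copy to a mirror. By (16) and Proposition 1, such a step is exceptional. If $L\le M^3$, then by (15) the chain contains an exceptional step with probability only $O(L\ell/t)=o(1)$. This is a contradiction.

If $L>M^3$, then (15) gives $M\ell/t=o(\delta)$. Choose $j$ uniformly from $X_u\setminus X_s$. Given $X_s$, it is uniform on $N\setminus X_s$, and given $X_u$, it is uniform on $N\cap X_u$. All entries have absolute value less than $M$, so (16) gives
$$\mathbb E[a_j(X_s)-p_j]\ge-O(M\ell/t),\qquad\mathbb E[a_j(X_u)-p_j]\le-\delta+O(M\ell/t).$$
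Hence $\mathbb E[(a(X_u)-a(X_s))\cdot(X_u-X_s)]<0$, contradicting Proposition 1.

Both cases are impossible when $B$ is a sufficiently large absolute constant. ∎
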